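# A Dominant Strategy for Transient Nonlinear Network Flow Interdiction with Common Potential Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interdiction games on potential-based networks with storage, such as gas networks with linepack. Arcs are attacked over time, and the defender minimizes the load shed subject to nonconvex transient physics. The model is discrete in space and time, neglects inertia, has no flow bounds on pipes, and starts within the intersection of the potential bound intervals. Suppose that all entries share the tightest upper potential bound and all exits share the tightest lower one. We prove that a local feedback rule is then a globally optimal response to every attack. Hence, the multistage game is equivalent to one single-level problem. Under the same assumption, we obtain an exact cutting-plane method for the bilevel game with compressors and valves that can be throttled. We also show that, in the long run, a passive gas network delivers at least 23/27 of the stationary prediction under every moving attack, and that this constant cannot be raised to 0.854. If a single potential bound is tightened, the multistage game becomes PSPACE-hard. In passive gas networks with arbitrary potential bounds, the rule still approximates the optimal delivery, up to an initial linepack term, within a factor that depends only on these bounds.

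*Key words and phrases.* Interdiction games, multistage optimization, potential-based flows, transient gas transport.

## 1. Introduction

Interdiction models measure the vulnerability of a supply network by a game. A leader disables arcs, and a follower operates the remaining network so that as little load as possible is shed. In gas and water networks, flows are driven by potential differences according to a nonlinear law; see [15] for a survey. The follower's problem is then nonconvex, so duality does not directly yield a single-level model.

Schmidt and Thürauf [18] solve this game exactly for stationary networks that have no controllable elements and stay connected. They restrict the follower to proportional load shedding, characterize the restricted optimum by tight bounds, and close the remaining gap with no-good cuts. Ahumada-Paras et al. [1] use convex relaxations and the cuts of Salmeron, Wood, and Baldick [17]. These cuts presume that removing an arc sheds no more load than the arc carried, which is false in general [18]. Tasseff et al. [19] study relaxations of the stationary follower's problem.

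A real network does not jump to a new stationary state after an attack. It first consumes the gas stored in its pipes. The operator has to decide whom to serve from this stock without knowing which arc fails next. Such contingencies are commonly studied by simulation; see, e.g., [16]. Transient optimization relies on global mixed-integer nonlinear programming [4] or on heuristics that optimize one time step after another [13]. Related instationary problems are NP-hard [12]. We are not aware of an exact reformulation of an interdiction game with transient nonlinear flows.

Our starting point is the idea of [18] to restrict the follower to a rule that is characterized by tight bounds. We use a different rule: *curtail an exit only when it is at its lower potential bound, and curtail an entry only when it is at its upper bound.* Our main result is that this restriction loses nothing if the tightest potential bounds are shared by the terminals (Assumption 2). This holds, e.g., if all nodes have the same bounds. For the discretized and friction-dominated model of Section 2, we prove the following under this assumption.

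1. The rule is a dominant strategy, i.e., it is a globally optimal response to every attack although it uses no information about the future. The multistage game therefore collapses to a single-level problem. The network may be meshed and may become disconnected (Theorem 5).
2. The cuts of [17] are valid once a term for restored arcs is added, even if the follower can throttle compressors and valves. This gives an exact method for the bilevel game (Theorems 7 and 8).
3. A passive gas network that withstands every admissible stationary attack can lose 14.6% of its load in the long run if the leader alternates between these attacks. It cannot lose more than $4/27\approx14.8\%$ (Proposition 3 and Theorem 10).

The assumption cannot simply be dropped. One tightened bound makes the multistage game PSPACE-hard (Theorem 2). For passive gas networks, we bound the loss of the rule under arbitrary potential bounds, with a factor independent of the network and the horizon (Theorem 11).

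Several ingredients are known. Pressure-dependent withdrawals are a standard simulation model for water networks [9], and convex formulations of pipe flows go back to [6]. Ordered loads are known to produce ordered potentials in transient gas networks [14]. The responses that we compare are not ordered, so we adapt the $\ell_1$-contraction argument for monotone conservative systems; cf. [8]. Optimality for all horizons at once is the property that Gale [11] established for linear flows over time. Theorem 10 uses an inequality from the analysis of selfish routing [7], and Theorem 11 is in the spirit of continuous dependence estimates for parabolic equations [5].

Section 2 introduces the model and the rule, and Section 3 shows the difficulties caused by storage. Section 4 contains the main theorem and Section 5 the exact method. The approximation results follow in Section 6, and Section 7 concludes.

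## 2. Problem Statement and Preliminary Results

Let $G=(V,A)$ be a directed graph with entries $V_+$, exits $V_-$, and inner nodes. We set $\sigma_u=1$, $-1$, and $0$ for these three types, respectively. There are $N$ periods. The load $\ell_u^t\ge0$ is the maximal injection of an entry or the demand of an exit in period $t$. It is zero at inner nodes and need not be balanced. We write $[s]_+=\max\{s,0\}$.

Each node has potential bounds $0<\pi_u^-\le\pi_u^+$, an initial potential $\pi_u^0$, and a continuous nondecreasing *storage function* $m_u$. Each arc $a=(u,v)$ has a continuous *characteristic* $f_a(\pi_u,\pi_v)$, which gives the amount transported per period. It is nondecreasing in $\pi_u$ and nonincreasing in $\pi_v$.

A *pipe* has the characteristic defined by
$$\pi_u-\pi_v=\Lambda_a\varphi(f_a),\qquad \varphi(q)=\operatorname{sgn}(q)|q|^r,\tag{1}$$
with $\Lambda_a>0$ and $r\ge1$. A *check valve* has the positive part of a pipe's characteristic. We call a network *passive* if it consists of pipes and check valves with a common exponent $r$.

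A *passive gas network* has $r=2$ and $m_u(\pi)=\nu_u\sqrt\pi$ with volumes $\nu_u\ge0$. Here, $\sqrt{\pi}$ is the pressure. This model arises from the friction-dominated gas equations [3] by subdividing the pipes, assigning their volumes to the nodes, and applying the implicit Euler scheme. Both grids can be arbitrarily fine.

An interdiction is a vector $x$ in a nonempty set $X\subseteq\{0,1\}^{A\times N}$, where $x_a^t=1$ blocks arc $a$ in period $t$. The set $X$ may encode budgets, permanent damage, or repair times. The follower's problem is

$$\psi(x)=\min_{\pi,q,b}\ \sum_{t=1}^N\sum_{u\in V_-}(\ell_u^t-b_u^t)\tag{2a}$$

subject to the following constraints for all nodes, arcs, and periods:

$$m_u(\pi_u^t)-m_u(\pi_u^{t-1})+\sum_{a\in\delta^{\rm out}(u)}q_a^t-\sum_{a\in\delta^{\rm in}(u)}q_a^t=\sigma_ub_u^t,\tag{2b}$$

$$q_a^t=(1-x_a^t)f_a(\pi_u^t,\pi_v^t),\qquad a=(u,v),\tag{2c}$$

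$$\pi_u^-\le\pi_u^t\le\pi_u^+,\qquad 0\le b_u^t\le\ell_u^t.\tag{2d}$$

A feasible point is a *response* to $x$, and $\sum_t\sum_{u\in V_-}b_u^t$ is its *delivery*. For pipes, $N=1$, and no storage, this is the stationary follower's problem of [18] without flow bounds.

We study two games. The *bilevel game* has the value $\phi^{\rm bi}=\max_{x\in X}\psi(x)$, so its follower knows all future attacks. In the *multistage game*, the players alternate. In period $t$, the leader sees the past and chooses $x^t$ such that $(x^1,\dots,x^t)$ extends to an element of $X$. The follower then chooses $(\pi^t,q^t,b^t)$, and the load shed is infinite if there is no feasible choice. We denote the value of this $2N$-level problem by $\phi^{\rm ms}$. Since the leader may fix $x$ in advance, $\phi^{\rm bi}\le\phi^{\rm ms}$ holds.

Let $\underline\pi=\max_u\pi_u^-$ and $\bar\pi=\min_u\pi_u^+$.

**Assumption 1.** *We have $\underline\pi<\bar\pi$, $\pi^0\in[\underline\pi,\bar\pi]^V$, and $f_a(\underline\pi,\underline\pi)=f_a(\bar\pi,\bar\pi)=0$ for all $a\in A$.*

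The last condition holds in passive networks. It also holds for a compressor with capacity $q^+$, maximal potential ratio $\alpha$, and proportional suction and discharge control with gain $k>0$, i.e., for
$$f_a(\pi_u,\pi_v)=\big[\min\{q^+,\ k(\alpha\pi_u-\pi_v),\ k(\pi_u-\underline\pi),\ k(\bar\pi-\pi_v)\}\big]_+.\tag{3}$$

**Assumption 2.** *Every entry satisfies $\pi_u^+=\bar\pi$, and every exit satisfies $\pi_u^-=\underline\pi$.*

We call a response *potential-driven* if, in every period,
$$\pi^t\in[\underline\pi,\bar\pi]^V,\qquad
\begin{aligned}(\ell_u^t-b_u^t)(\bar\pi-\pi_u^t)&=0,&&u\in V_+,\\(\ell_u^t-b_u^t)(\pi_u^t-\underline\pi)&=0,&&u\in V_-.\end{aligned}\tag{4}$$
The follower can always obey this rule, one period at a time.

**Lemma 1.** *Let Assumption 1 hold. For every $x^t$ and every $\pi^{t-1}\in[\underline\pi,\bar\pi]^V$, there is a point $(\pi^t,q^t,b^t)$ that satisfies (2b)–(2d) and (4) in period $t$.*

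*Proof.* We drop the index $t$. Let $F_u(\pi)$ be the left-hand side of (2b) after inserting (2c). Consider the map that sends $\pi$ to the projection of $(\pi_u+\sigma_u\ell_u-F_u(\pi))_{u\in V}$ onto $[\underline\pi,\bar\pi]^V$. By Brouwer's theorem, it has a fixed point $\pi$.

If $\underline\pi<\pi_u<\bar\pi$, then $F_u=\sigma_u\ell_u$. If $\pi_u=\bar\pi$, then $F_u\le\sigma_u\ell_u$. In this case, the storage term is nonnegative. By monotonicity and $f_a(\bar\pi,\bar\pi)=0$, outgoing arcs have nonnegative flow and incoming arcs have nonpositive flow. Thus, $0\le F_u\le\sigma_u\ell_u$. In the same way, $\pi_u=\underline\pi$ implies $\sigma_u\ell_u\le F_u\le0$. In all three cases, $b_u=|F_u|$ has the required properties. □

Suppose that $f_a(\pi_u,\pi_v)=g_a(\pi_u-\pi_v)$ for all arcs, as in passive networks. Then the fixed points in this proof are the minimizers over $[\underline\pi,\bar\pi]^V$ of the convex function
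$$\sum_{u\in V}\int_{\underline\pi}^{\pi_u}\big(m_u(s)-m_u(\pi_u^{t-1})-\sigma_u\ell_u^t\big)\,ds+\sum_{a=(u,v)\in A}(1-x_a^t)\int_0^{\pi_u-\pi_v}g_a(s)\,ds,\tag{5}$$
because its partial derivatives are $F_u-\sigma_u\ell_u^t$. Lemma 1 and compactness also show that the minimum in (2) is attained.

## 3. Why Transient Flows are Difficult

Storage couples the periods, and nonconvex physics can force discrete decisions in each of them. Together, these effects make the multistage game very hard.

**Theorem 2.** *Given an instance and a number $L$, it is PSPACE-hard to distinguish $\phi^{\rm ms}\ge L$ from $\phi^{\rm ms}\le L-2/5$. This holds for tree-shaped passive gas networks that satisfy Assumption 1 and in which all nodes have the same potential bounds except for one lower bound.*

*Proof.* In a subset-sum game, positive integers $c_1,\dots,c_N,K$ are given, and each index belongs to one of two players. For $t=1,\dots,N$, the owner of $t$ chooses $\xi_t\in\{0,1\}$. The follower wins if $\sum_tc_t\xi_t=K$. Deciding the winner is PSPACE-complete; see [10]. There, each move selects one of two numbers, and our form follows by subtracting the smaller one and deleting trivial moves.

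Let $\delta=1/(40\sum_tc_t)$. The only node with storage is an inner node $w$ with volume $4K/\delta$ and bounds $[(5-\delta)^2,34]$. All other nodes have the bounds $[9,34]$, and all initial potentials are $25$. We specify arcs by their conductance $\Lambda_a^{-1/2}$. For each $t$, we add an entry $s_t$, an exit $e_t$, and a check valve $(w,e_t)$ with conductance $c_t$.

- If $t$ belongs to the follower, we add a pipe $(s_t,e_t)$ with conductance $c_t$ and set $h_t=3$. No arc can be attacked in period $t$.
- If $t$ belongs to the leader, we add a pipe $(s_t,e_t)$ with conductance $2c_t$, an exit $e_t'$, and a pipe $(s_t,e_t')$ with conductance $8c_t/5$. We set $h_t=8$. In period $t$, the leader blocks either $(s_t,e_t)$, which encodes $\xi_t=0$, or $(s_t,e'_t)$, which encodes $\xi_t=1$.

These terminals have load $14c_t$ in period $t$ and load zero otherwise. Thus, $(w,e_t)$ carries no flow in the other periods, in which its terminals can rest at potential $34$. Let $c_ty_t$ be its flow in period $t$, and let $D_0=\sum_th_tc_t+6K$. Since $w$ is never refilled, we have $25-10\delta\le\pi_w\le25$ and $0\le y_t\le4$. The lower bound at $w$ is equivalent to $\sum_tc_ty_t\le4K$.

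Suppose that the follower wins the subset-sum game. In period $t$, he follows the winning strategy and sets $\pi_{s_t}=34$ and, if $e'_t$ exists, $\pi_{e'_t}=9$. He sets $\pi_{e_t}=25$ if $\xi_t=0$ and $\pi_{e_t}=9$ if $\xi_t=1$. The balance equation at $w$ is solvable by the intermediate value theorem, and $y_t\le4\xi_t$ ensures the bound at $w$. For $\xi_t=1$, we have $y_t\ge\sqrt{16-10\delta}\ge4-3\delta$. The delivery in period $t$ is therefore at least $c_t(h_t+6\xi_t-3\delta)$. The total is at least $D_0-1/10$.

Now suppose that the leader wins. She interprets a move of the follower as the bit $\xi_t$ for which $4\xi_t$ is closest to $y_t$, and she follows her winning strategy. From $\pi_{e_t}\ge25-10\delta-y_t^2$, we obtain
$$\sqrt{34-\pi_{e_t}}\le\sqrt{9+y_t^2}+2\delta.$$
Moreover, for $y\in[0,4]$,
$$3+\frac y2-\sqrt{9+y^2}=\frac{\frac34y(4-y)}{3+\frac y2+\sqrt{9+y^2}}\ge\frac3{20}\min\{y,4-y\}.$$
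In a period of the follower, the delivery is at most $c_t(y_t+\sqrt{9+y_t^2}+2\delta)$. In a period of the leader, it is at most $c_t(8+y_t)$ if $\xi_t=0$ and at most $c_t(6+2y_t+4\delta)$ if $\xi_t=1$. In all cases, it is at most
$$c_t\Big(h_t+\frac32y_t-\frac3{20}|y_t-4\xi_t|+4\delta\Big).$$
Hence, the total delivery is at most
$$D_0-\frac32\Big(4K-\sum_tc_ty_t\Big)-\frac3{20}\sum_tc_t|y_t-4\xi_t|+\frac1{10}\le D_0-\frac35\Big|K-\sum_tc_t\xi_t\Big|+\frac1{10}\le D_0-\frac12.$$
The claim follows with $L$ equal to the total demand minus $(D_0-1/2)$. □

A second difficulty is that storage can harm the follower, so a stationary analysis is not conservative. The following example is a dynamic version of Braess's paradox [2].

**Proposition 3.** *For every $r\ge1$ and $\varepsilon>0$, there are a pipe network satisfying Assumptions 1 and 2, constant loads, and a set $X_0\subseteq\{0,1\}^A$ with the following properties. No attack in $X_0$ causes load shed in the stationary model. For $X=X_0^N$ and all large $N$, the leader can force the follower to shed a fraction of at least $(1-2^{-1/r})/2-\varepsilon$ of the demand.*

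*Proof.* Take entries $s_1,s_2$ and exits $e_1,e_2$, all with load $1$ and bounds $[1,2]$. The pipes $(s_1,e_1)$, $(s_2,e_2)$, and $(s_1,e_2)$ have $\Lambda=1$, and $(s_2,e_1)$ has $\Lambda=\delta\le1$. The nodes $e_1$ and $s_2$ have the storage function $\nu\sqrt\pi$, and the others have no storage. Let $X_0=\{0,\bar x\}$, where $\bar x$ blocks $(s_1,e_2)$ and $(s_2,e_1)$.

Under $\bar x$, the two remaining pipes carry the full stationary load. Without an attack, choose $z\in(0,1)$ with $2z^r=(1+\delta)(1-z)^r$. Send $z$ through $(s_1,e_1)$ and $(s_2,e_2)$, and $1-z$ through the other pipes. The corresponding potentials
$$\pi_{e_2}=1,\qquad\pi_{s_2}=1+z^r,\qquad\pi_{s_1}=1+(1-z)^r,\qquad\pi_{e_1}=\pi_{s_1}-z^r$$
lie in $[1,2]$.

Now let the leader pause in periods $1,P+1,2P+1,\dots$ and play $\bar x$ otherwise. During a pause, the balance at $e_1$ bounds the flow on $(s_2,e_1)$ by $\nu+2$. In any other period, each stored amount changes by at most $2$, so $\pi_{e_1}$ and $\pi_{s_2}$ change by at most $6/\nu$. Thus, every response satisfies
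$$\pi^t_{s_2}-\pi^t_{e_1}\le\eta:=\delta(\nu+2)^r+12P/\nu\qquad\text{for all }t\ge1.$$
By concavity, the sum of all withdrawals and injections in an attacked period is at most
$$2+(\pi_{s_2}-1)^{1/r}+(2-\pi_{e_1})^{1/r}\le2+2\Big(\frac{1+\eta}2\Big)^{1/r}.$$
During a pause, this sum is at most $4$. The total withdrawal exceeds the total injection by at most $\nu$. Hence, the average delivery per period is at most $1+((1+\eta)/2)^{1/r}+1/P+o(1)$ as $N\to\infty$, whereas the demand is $2$. It remains to choose $P$ large, then $\nu$ large, and then $\delta$ small. □

## 4. A Dominant Strategy and a Single-Level Reformulation

We now show that the first difficulty disappears under Assumption 2. For later use, we also compare points that violate the balance equations.

Fix $x$. A *trajectory* is a pair $(\pi,b)$ that satisfies (2d), together with an arbitrary initial state $\pi^0$. Its flows are given by (2c). Its *residual* $\rho_u^t$ is the left-hand side of (2b) minus the right-hand side.

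**Lemma 4.** *Let Assumption 2 hold. Let $(\pi,b)$ and $(\tilde\pi,\tilde b)$ be trajectories for the same interdiction, with residuals $\rho$ and $\tilde\rho$. If $(\tilde\pi,\tilde b)$ satisfies (4), then, for every $n\le N$,*
$$\sum_{t=1}^n\sum_{u\in V_-}(b_u^t-\tilde b_u^t)\le\sum_{u\in V}\big[m_u(\pi_u^0)-m_u(\tilde\pi_u^0)\big]_++\sum_{t=1}^n\sum_{u\in V}[\rho_u^t-\tilde\rho_u^t]_+.$$

*Proof.* Let $W^t=\sum_u[m_u(\pi_u^t)-m_u(\tilde\pi_u^t)]_+$. For a period $t$, define
$$S=\{u\in V:\pi_u^t>\tilde\pi_u^t\}\cup\{u\in V_-:\pi_u^t=\tilde\pi_u^t\}.$$
We subtract the balance equations of the two trajectories, including the residuals, and sum over $S$. There are three types of terms.

*Storage.* We have $\pi^t\ge\tilde\pi^t$ on $S$ and $\pi^t\le\tilde\pi^t$ outside of $S$. Thus, the differences of the stored amounts in $S$ sum to exactly $W^t$ in period $t$. In period $t-1$, they sum to at most $W^{t-1}$.

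*Flows.* Arcs inside $S$ cancel. By monotonicity, $q_a^t\ge\tilde q_a^t$ holds on arcs that leave $S$, and $q_a^t\le\tilde q_a^t$ holds on arcs that enter $S$. The flow terms are therefore nonnegative.

*Loads.* An entry in $S$ satisfies $\tilde\pi_u^t<\pi_u^t\le\bar\pi$. An exit outside of $S$ satisfies $\tilde\pi_u^t>\pi_u^t\ge\underline\pi$. In both cases, (4) gives $\tilde b_u^t=\ell_u^t\ge b_u^t$. Hence,
$$\sum_{u\in S}\sigma_u(b_u^t-\tilde b_u^t)\le-\sum_{u\in V_-}(b_u^t-\tilde b_u^t).$$

Together, these estimates yield
$$\sum_{u\in V_-}(b_u^t-\tilde b_u^t)\le W^{t-1}-W^t+\sum_{u\in S}(\rho_u^t-\tilde\rho_u^t).\tag{6}$$
We sum over $t\le n$ and use $W^n\ge0$. □

Inequality (6) explains why saving gas does not pay off. Another response can deliver more in some period only by using up its surplus $W$. To build up this surplus, it must have withheld at least the same amount before.

We can now hand all variables to the leader and obtain the single-level problem
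$$\max_{x,\pi,q,b}\ \sum_{t=1}^N\sum_{u\in V_-}(\ell_u^t-b_u^t)\quad\text{s.t.}\quad x\in X,\ \text{(2b)–(2d)},\ \text{(4)}.\tag{7}$$

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(i) For every $x$, every potential-driven response is a global minimizer of (2). It even maximizes the delivery in the first $n$ periods for all $n\le N$ simultaneously.*

*(ii) The values $\phi^{\rm bi}$ and $\phi^{\rm ms}$ both equal the optimal value of (7). The interdictions in optimal solutions of (7) are exactly the maximizers of $\psi$ over $X$.*

*Proof.* Responses have zero residuals and the same initial state, so (i) follows from Lemma 4.

By Lemma 1, every $x\in X$ extends to a feasible point of (7). By (i), every such point has the objective value $\psi(x)$. This proves the claims on (7) and $\phi^{\rm bi}$. In the multistage game, the follower can apply Lemma 1 in each period. Every play then ends with some $x\in X$ and a potential-driven response to it, whose load shed is $\psi(x)\le\phi^{\rm bi}$. Thus, $\phi^{\rm ms}\le\phi^{\rm bi}$. □

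Consequently, foresight is worthless to the follower, and the leader gains nothing by adapting. In passive networks, the nonconvex problem (2) is solved globally by minimizing the convex function (5) once per period.

Problem (7) has no dual variables. Each complementarity condition in (4) can be linearized with one binary variable and the constants $\ell_u^t$ and $\bar\pi-\underline\pi$. We also obtain a counterpart to Theorem 2.

**Corollary 6.** *Consider passive gas networks with rational data that satisfy Assumptions 1 and 2, and let membership in $X$ be decidable in polynomial time. Given rational numbers $L$ and $\varepsilon>0$, the problem of distinguishing $\phi^{\rm ms}\ge L$ from $\phi^{\rm ms}\le L-\varepsilon$ is in NP.*

*Proof.* A certificate consists of $x\in X$ and a rational trajectory that starts at $\pi^0$, satisfies (4), has load shed at least $L-\varepsilon/3$, and has $\|\tilde\rho\|_1\le\varepsilon/3$. Lemma 4 then gives $\psi(x)>L-\varepsilon$.

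If $\phi^{\rm ms}\ge L$, we round an optimal solution of (7) and keep all values that are at a bound. The residuals are Hölder continuous with constants of polynomial encoding length. Thus, polynomially many bits give a certificate with $\|\tilde\rho\|_1\le\varepsilon/6$. This margin allows the verifier to evaluate the square roots numerically. □

## 5. An Exact Method for Networks with Controllable Elements

So far, compressors follow fixed characteristics. We now let the follower throttle or close the arcs in a set $A^{\rm c}\subseteq A$. These arcs have nonnegative characteristics, such as (3) or that of a check valve, and (2c) is replaced by
$$0\le q_a^t\le(1-x_a^t)f_a(\pi_u^t,\pi_v^t),\qquad a=(u,v)\in A^{\rm c}.$$
In this section, $\psi$ refers to this extended problem, and we only consider the bilevel game.

For *set-points* $z\in\mathbb R_{\ge0}^{A^{\rm c}\times N}$, give each $a\in A^{\rm c}$ the fixed characteristic $\min\{z_a^t,f_a\}$ in period $t$. It is monotone and satisfies Assumption 1. Lemmas 1 and 4 still apply because their proofs treat each period separately. Let $\psi(x,z)$ be the load shed of the resulting potential-driven responses.

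**Theorem 7.** *Let Assumptions 1 and 2 hold, and let $(\hat\pi,\hat q,\hat b)$ be an optimal response to $\hat x$. Set $w_a^t=\hat q_a^t$ for $a\in A^{\rm c}$ and $w_a^t=|f_a(\hat\pi_u^t,\hat\pi_v^t)|$ for all other arcs $a=(u,v)$. Then, for all $x$ and $z$,*
$$\psi(x)\le\psi(x,z)\le\psi(\hat x)+\sum_{t}\sum_{a\in A}w_a^t|x_a^t-\hat x_a^t|+\sum_t\sum_{a\in A^{\rm c}}|z_a^t-\hat q_a^t|.\tag{8}$$
*In particular, $\psi(x)=\min_z\psi(x,z)$ holds, and every $x$ satisfies*
$$\psi(x)\le\psi(\hat x)+\sum_t\sum_{a\in A}w_a^t|x_a^t-\hat x_a^t|.\tag{9}$$

*Proof.* A potential-driven response for $(x,z)$ is feasible for the extended problem, which gives the first inequality in (8).

Next, regard $(\hat\pi,\hat b)$ as a trajectory for $(x,z)$. On an arc $a\notin A^{\rm c}$, its flow differs from $\hat q_a^t$ by $w_a^t|x_a^t-\hat x_a^t|$. On an arc $a\in A^{\rm c}$, the difference is at most $|z_a^t-\hat q_a^t|+x_a^t\hat q_a^t$. Here, $x_a^t\hat q_a^t\le w_a^t|x_a^t-\hat x_a^t|$ holds because $\hat x_a^t=1$ implies $\hat q_a^t=0$.

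Changing the flow on an arc raises the residual at only one of its ends. Thus, the positive parts of the residuals sum to at most the two double sums in (8), and Lemma 4 gives the second inequality. The remaining claims follow by choosing $z_a^t=\hat q_a^t$. □

The right-hand side of (9) is linear in the binary vector $x$. For $x\ge\hat x$, the inequality says that additional attacks shed at most the flow that the attacked arcs carried. This is the hypothesis of [1, 17]. The counterexamples in [18] use flow bounds or violate Assumption 2.

**Algorithm 1:** Solving the transient bilevel game.

*Input:* a tolerance $\varepsilon\ge0$.

1. Set $\phi_{\rm LB}\leftarrow-\infty$. Initialize the master problem $\max\{\eta:x\in X,\ \eta\le\sum_t\sum_{u\in V_-}\ell_u^t\}$.
2. Compute an optimal solution $(\hat x,\phi_{\rm UB})$ of the master problem.
3. Compute an optimal response to $\hat x$. If $\psi(\hat x)>\phi_{\rm LB}$, set $\phi_{\rm LB}\leftarrow\psi(\hat x)$ and $x^*\leftarrow\hat x$.
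4. If $\phi_{\rm UB}\le\phi_{\rm LB}+\varepsilon$, return $x^*$.
5. Add the constraint that $\eta$ is at most the right-hand side of (9), and go to Step 2.

**Theorem 8.** *Under Assumptions 1 and 2, Algorithm 1 terminates after finitely many iterations with $\psi(x^*)\ge\phi^{\rm bi}-\varepsilon$.*

*Proof.* By (9), we always have $\phi_{\rm LB}\le\phi^{\rm bi}\le\phi_{\rm UB}$. If an interdiction $\hat x$ occurs for the second time, its cut gives $\phi_{\rm UB}\le\psi(\hat x)\le\phi_{\rm LB}$, and the algorithm stops. The set $X$ is finite. □

In passive networks with $A^{\rm c}=\emptyset$, Step 3 consists of $N$ convex problems. With controllable elements, it remains nonconvex, but the search is confined to the $d=N|A^{\rm c}|$ set-points.

This also yields a single-level model. Let $\bar q$ bound the controllable flows, and let $Z$ be the grid of width $\varepsilon/d$ in $[0,\bar q]^d$, where $\varepsilon>0$. By (8),
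$$\phi^{\rm bi}\le\max_{x\in X}\min_{z\in Z}\psi(x,z)\le\phi^{\rm bi}+\varepsilon.$$
The middle term is a single-level problem with one copy of the constraints of (7) for each $z\in Z$. There are at most $(1+d\bar q/\varepsilon)^d$ copies, regardless of the number of pipes and attacks.

## 6. Approximation Results

We return to $A^{\rm c}=\emptyset$. Let
$$M=\sum_{u\in V}\big(m_u(\bar\pi)-m_u(\pi_u^0)\big)$$
be the initial storage deficit. It vanishes if the network starts at $\bar\pi$. Both results of this section rest on an energy estimate.

**Lemma 9.** *Let Assumption 1 hold, and let $(\tilde\pi,\tilde q,\tilde b)$ be a potential-driven response with delivery $\tilde D$. For a continuous nondecreasing function $h$, set $y_u^t=h(\tilde\pi_u^t)$, $\underline y=h(\underline\pi)$, and $\bar y=h(\bar\pi)$. Then*
$$\sum_{t=1}^N\Big(\sum_{a=(u,v)}\tilde q_a^t(y_u^t-y_v^t)+\sum_{u\in V_+}\ell_u^t(\bar y-y_u^t)+\sum_{u\in V_-}\ell_u^t(y_u^t-\underline y)\Big)\le(\bar y-\underline y)(\tilde D+M).$$

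*Proof.* Multiply (2b) by $y_u^t-\bar y$ and sum over $u$ and $t$. The flow terms give the first sum. By (4), the right-hand side becomes $-\ell_u^t(\bar y-y_u^t)$ at an entry and $(\bar y-\underline y)\tilde b_u^t-\ell_u^t(y_u^t-\underline y)$ at an exit.

For the storage terms, let $H_u(\pi)=\int_\pi^{\bar\pi}(\bar y-h(s))\,dm_u(s)\ge0$. Since $h$ and $m_u$ are nondecreasing,
$$(y_u^t-\bar y)\big(m_u(\tilde\pi_u^t)-m_u(\tilde\pi_u^{t-1})\big)\ge H_u(\tilde\pi_u^t)-H_u(\tilde\pi_u^{t-1}).$$
These terms thus sum to at least $-\sum_uH_u(\pi_u^0)\ge-(\bar y-\underline y)M$. □

### 6.1. Comparison with the Stationary Model

Let $T(x^t,\ell^t)$ be the maximal delivery in the stationary model, i.e., for one period and without storage. Let $\beta=r^r/(r+1)^{r+1}$.

**Theorem 10.** *Consider a passive network that satisfies Assumptions 1 and 2.*

*(i) For every interdiction $x$, the optimal delivery is at least $(1-\beta)\sum_tT(x^t,\ell^t)-M$.*

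*(ii) Let the loads be constant, let $X=X_0^N$, and let $T^*$ be the smallest stationary value $T$ over $X_0$. Then the delivery $D_N$ under optimal play satisfies*
$$(1-\beta)NT^*-M\le D_N\le NT^*+\sum_{u\in V}\big(m_u(\pi_u^0)-m_u(\underline\pi)\big).$$

*Proof.* (i) Let $\Delta=\bar\pi-\underline\pi$, and take a potential-driven response $(\tilde\pi,\tilde q,\tilde b)$. Fix a period and drop its index. Let $(\pi,q,b)$ be an optimal stationary point with delivery $T$. Flow conservation and Assumption 2 give
$$\sum_a\Lambda_a|q_a|^{r+1}=\sum_{a=(u,v)}q_a(\pi_u-\pi_v)=\sum_u\sigma_ub_u\pi_u\le\Delta T.$$
From $b\le\ell$ and flow conservation, we also obtain
$$\sum_{u\in V_+}\ell_u(\bar\pi-\tilde\pi_u)+\sum_{u\in V_-}\ell_u(\tilde\pi_u-\underline\pi)\ge\Delta T-\sum_{a=(u,v)}q_a(\tilde\pi_u-\tilde\pi_v).$$
Moreover, every arc satisfies
$$(q_a-\tilde q_a)(\tilde\pi_u-\tilde\pi_v)\le\beta\Lambda_a|q_a|^{r+1}.$$
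Indeed, the left-hand side is nonpositive on blocked arcs and on check valves with $\tilde\pi_u<\tilde\pi_v$. Otherwise, it equals $\Lambda_a(q_a-\tilde q_a)\varphi(\tilde q_a)$. This is positive only if $\tilde q_a=\xi q_a$ with $0<\xi<1$, and $\xi^r(1-\xi)\le\beta$.

By these three inequalities, each period contributes at least $(1-\beta)\Delta T$ to the left-hand side in Lemma 9 for $h(\pi)=\pi$. This proves (i).

(ii) The lower bound follows from (i) and Theorem 5. For the upper bound, let the leader repeat an attack that attains $T^*$. Lemma 1, applied without storage, gives a stationary potential-driven point, which delivers at most $T^*$. Use it as the initial state and repeat it $N$ times. This trajectory satisfies (4) and has zero residuals in the network with storage. Lemma 4 yields the claim. □

For gas networks, the long-run loss relative to the stationary model is thus at most $\beta=4/27\approx0.1481$. Proposition 3 shows that it can approach $(1-2^{-1/2})/2\approx0.1464$. For $r=1$, both values equal $1/4$.

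### 6.2. Arbitrary Potential Bounds

We now drop Assumption 2 and consider passive gas networks. Define
$$\underline p=\sqrt{\underline\pi},\qquad\bar p=\sqrt{\bar\pi},\qquad p_{\min}=\min_u\sqrt{\pi_u^-},\qquad p_{\max}=\max_u\sqrt{\pi_u^+}.$$
Let $D_{\rm in}(x)$ be the optimal delivery if all nodes have the pressure interval $[\underline p,\bar p]$. Define $D_{\rm out}(x)$ in the same way for $[p_{\min},p_{\max}]$. Theorem 5 applies to both modified instances.

In the original instance, the rule (4) delivers $D_{\rm in}(x)$ without foresight, and no response delivers more than $D_{\rm out}(x)$. Thus, two problems of type (7) enclose both $\phi^{\rm bi}$ and $\phi^{\rm ms}$. We bound the gap in terms of
$$\gamma=\frac{p_{\max}-p_{\min}}{\bar p-\underline p},\qquad\kappa=\frac{\bar p}{p_{\min}}.$$

**Theorem 11.** *In a passive gas network that satisfies Assumption 1, every interdiction $x$ satisfies*
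$$D_{\rm out}(x)+M\le\big(\gamma^2+5\kappa^4\gamma^5(\gamma-1)\big)\big(D_{\rm in}(x)+M\big).$$

*Proof.* The case $\gamma=1$ is trivial, so let $\gamma>1$ and $\theta=\gamma^{-2}$. Let $p$ and $\tilde q$ be the pressures and flows of a potential-driven response for the inner interval.

Take an optimal response for the outer interval, and multiply its pressures, flows, and served loads by $\theta$. Denote the resulting pressures and flows by $z$ and $q$. The gas model is homogeneous of degree one in these variables. Thus, the scaled point satisfies (2b) and (2c) with $z^0=\theta p^0$, and it delivers $\theta D_{\rm out}$.

*Step 1: Shifted cuts.* Consider the open interval
$$J=(\theta p_{\max}-\bar p,\ \theta p_{\min}-\underline p).$$
Its length is $(\bar p-\underline p)(\gamma-1)/\gamma$. It is contained in $(-\omega,0)$ with $\omega=(1-\theta)\bar p$.

For $s\in J$, let $S^t(s)=\{u:z_u^t-p_u^t>s\}$. This set contains every node with $p_u^t=\underline p$ and no node with $p_u^t=\bar p$. Hence, the load estimate in the proof of Lemma 4 holds for $S^t(s)$. The storage estimate holds with $W^t=\sum_u\nu_u[z_u^t-p_u^t-s]_+$. Since $s>-\omega$, we have
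$$z_u^0-p_u^0-s\le(1-\theta)(\bar p-p_u^0),$$
so $W^0\le(1-\theta)M$.

Only the flow terms can have the wrong sign. Let $E^t(s)$ be the sum of $[\tilde q_a^t-q_a^t]_+$ over the arcs with exactly one end in $S^t(s)$, where flows are measured out of $S^t(s)$. Summing as in Lemma 4 gives
$$\theta D_{\rm out}\le D_{\rm in}+(1-\theta)M+\sum_tE^t(s).\tag{10}$$

*Step 2: A single arc.* Suppose that an arc with ends $u\in S^t(s)$ and $v\notin S^t(s)$ contributes to $E^t(s)$. We drop the indices $a$ and $t$. Then $\tilde q>q$, which implies $p_u^2-p_v^2>z_u^2-z_v^2$. Together with $z_v-p_v\le s<0$, this gives
$$p_u^2-z_u^2>p_v^2-z_v^2>0.$$
We therefore have $0<p_u-z_u<\omega$ and $0<p_v-z_v\le2\bar p\,\omega/\underline p\le2\kappa\omega$. Consequently, $\mu=(p_u+p_v)/(z_u+z_v)$ satisfies
$$0<\mu-1\le\frac{3\kappa\omega}{2\theta p_{\min}}=\frac32\kappa^2(\gamma^2-1)=:\zeta.$$
The definition of $S^t(s)$ and the inequality $p_u^2-p_v^2>z_u^2-z_v^2$ yield
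$$p_u-p_v<z_u-z_v<\mu(p_u-p_v).\tag{11}$$
In particular, $p_u>p_v$. The first inequality in (11) gives $q\ge\mu^{-1/2}\tilde q$, so the contribution of the arc is at most $\zeta\tilde q/2$.

The arc separates $S^t(s)$ from its complement only for $s\in[z_v-p_v,\,z_u-p_u)$. By the second inequality in (11), this interval has length at most $\zeta(p_u-p_v)$. The integral of the contribution over $J$ is thus at most $\frac12\zeta^2\tilde q\,(p_u-p_v)$.

*Step 3: Averaging.* In a passive network, all terms $\tilde q_a^t(p_u^t-p_v^t)$ are nonnegative. Lemma 9 with $h(\pi)=\sqrt\pi$ bounds their sum by $(\bar p-\underline p)(D_{\rm in}+M)$. Hence, the average of $\sum_tE^t(s)$ over $J$ is at most
$$\frac{\zeta^2\gamma}{2(\gamma-1)}(D_{\rm in}+M)\le5\kappa^4\gamma^3(\gamma-1)(D_{\rm in}+M).$$
We average (10) over $J$, add $\theta M$ to both sides, and divide by $\theta$. □

We have not optimized the factor, and it is large if $\kappa$ is large. However, it tends to one as $\gamma\to1$ for bounded $\kappa$. It also does not depend on the network, the attack, the horizon, or the discretization.

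## 7. Conclusion

If the terminals share the tightest potential bounds, a local rule defends a transient potential-based network optimally against every attack. This turns a nonconvex multistage game into a single-level problem and yields valid cuts in the presence of controllable elements. For passive networks, it also determines almost exactly how much more damage a moving attack can cause in the long run than a stationary one.

Several questions remain open. Our results hold for every grid size, but we have not treated the limiting partial differential equations, and the monotonicity argument does not cover inertia. With controllable elements, we solve only the bilevel game. Finally, this paper contains no computations, and Problem (7) and Algorithm 1 still have to be tested on realistic networks.
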